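# Separating Dimension from Collinearity in Sparse Prediction via Neighborhood Greedy Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We introduce NCGA+HDAIC, a polynomial-time Chebyshev greedy algorithm that adds neighborhoods of a correlation graph. It applies to canonical generalized linear models with bounded covariates and bounded linear predictor, and to linear models with sub-Gaussian covariates and standard normal errors. Let the second-moment matrix of the standardized covariates have eigenvalues in $[\delta,\Lambda]$, and let $k$ be the effective sparsity. Suppose that $\log^3(n\Lambda)=o(\log p)$ and $k\log p\,(\sqrt{\log p}+1/\delta)\le\sqrt n$. For any fixed $\epsilon>0$, the method can be tuned without knowing $k$ or $\delta$ so that, with probability tending to one, its Kullback–Leibler prediction loss is at most
$$(1+\epsilon)\frac{k\log p}{n}+C_\epsilon\frac{k\log^3(n\Lambda)}{\delta n}.$$
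Thus $1/\delta$ no longer multiplies $\log p$. We prove that the first term is the minimax loss, including its constant, when the second is negligible. This allows condition numbers that grow as powers of $n$, for which the ordinary Chebyshev greedy algorithm can lose a factor of order $1/\delta$.

**Keywords:** Chebyshev greedy algorithm, collinearity, generalized linear models, high-dimensional information criterion, exact minimax prediction

## 1. Introduction

Let $\{y_t,x_t\}_{t=1}^n$ be i.i.d., with $x_t\in\mathbb R^p$. Given $x_t$, let $y_t$ have density $\exp\{y\,x_t^\top\beta^*-b(x_t^\top\beta^*)\}$ with respect to a fixed measure. The empirical and population losses are
$$\ell_n(\beta)=\frac1n\sum_{t=1}^n\{b(x_t^\top\beta)-y_tx_t^\top\beta\},\qquad \ell(\beta)=\mathrm E\,\ell_n(\beta).$$
Put $\Sigma=\mathrm E\,xx^\top$, $H^*=\nabla^2\ell(\beta^*)$ and $\lambda_*=\sqrt{2\log p/n}$. We say that $\beta^*$ has *effective sparsity* $k\ge1$ if
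$$\sum_{j=1}^p\min\Big\{1,\ \sqrt{H^*_{jj}}\,|\beta_j^*|/\lambda_*\Big\}\le k.\tag{1}$$
This capped-$\ell_1$ condition (cf. Zhang and Zhang, 2012) covers both $k$-sparse vectors and $\ell_{1/r}$-balls.

Building on Ing and Lai (2011) and Ing (2020), Chen, Dai, and Ing show that the Chebyshev greedy algorithm (CGA), stopped by a high-dimensional Akaike criterion (HDAIC), adapts to unknown weak sparsity. They treat a lower curvature bound $\delta$ as a constant, and they question the role of the largest eigenvalue in earlier analyses. We ask how much the two ends of the spectrum must cost a computable predictor.

Exhaustive search and aggregation attain fast prediction rates without eigenvalue conditions (Raskutti, Wainwright, and Yu, 2011; Wang et al., 2014). The standard fast-rate bound for the Lasso has the form $k\log p/(\delta n)$ (Bickel, Ritov, and Tsybakov, 2009). There is evidence that polynomial-time methods cannot avoid all dependence on $\delta$ (Zhang, Wainwright, and Jordan, 2014; Gupte, Vafa, and Vaikuntanathan, 2024).

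We show that in ultra-high dimension, and below square-root sparsity, the cost of dimension and the cost of collinearity can be made to add. The largest eigenvalue then enters only through its logarithm. Under the model conditions (EG1)–(EG2) of Section 5, we prove three results.

1. The bound in the abstract holds under the two growth conditions stated there (Theorem 5.1 and Corollary 5.1). It needs no minimum signal strength, irrepresentability, randomness of the support, or knowledge of $\Sigma$.
2. If $\log^3(n\Lambda)=o(\delta\log p)$ and $k\lambda_*=o(\delta^{3/2})$, the minimax loss in probability is $(1+o(1))k\log p/n$ for every such design, and it is attained in polynomial time (Corollary 5.2).
3. There are such designs on which all of the first $o(n/\log p)$ iterates of CGA have loss at least $k\log p/(4\delta n)$ (Proposition 5.1).

For example, let $\log p=n^{1/10}$, $k=n^{1/5}$ and $\delta=n^{-1/11}$, and let $\Lambda$ be any fixed positive power of $n$. Our method is then exactly minimax, whereas CGA+HDAIC can be worse by a factor of order $n^{1/11}$.

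The idea is that collinearity hides a signal only through cancellation among correlated variables. Locating a group of such variables costs $\log p$. Resolving cancellations inside it costs $1/\delta$, but among far fewer candidates. The difficulty is that relevant variables may form large connected sets, which must be cut without destroying the cancellations. Theorem 3.1 constructs the cut.

### 1.1 Organization and Notations

Section 2 describes the method. Sections 3 and 4 analyze it for a quadratic loss. Section 5 treats generalized linear models and compares the results with earlier work. Section 6 concludes, and the remaining proofs are in the Appendix.

We write $\|v\|_G^2=v^\top Gv$, and $\|G\|_{\max}$ for the largest absolute entry of $G$. The vector $v_V$ equals $v$ on $V$ and is zero elsewhere. The indicator vector of $V$ is $\mathbf 1_V$. The constant $C$ may change from line to line.

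## 2. Methodology

The tuning parameters are $0<\rho\le\epsilon<1$ and an integer $3\le d\le p$. Set
$$\omega=1+4\epsilon,\quad \lambda=\sqrt\omega\,\lambda_*,\quad \mu=\rho\lambda,\quad L=\lceil\log_2d\rceil,\quad s=\lceil300L/\rho^2\rceil.$$

**Working loss.** Let $\ell^{(1)}$ be the empirical loss of the first $\lceil\epsilon n\rceil$ observations, and $\ell^{(2)}$ that of the others. Let $\tilde\beta$ minimize $\ell^{(1)}(\beta)+(\lambda/\epsilon)\|\beta\|_1$, and let $U_0$ index its $d$ largest absolute entries. Put
$$\hat H=\nabla^2\ell^{(2)}(\tilde\beta),\quad D=\mathrm{diag}(\hat H)^{1/2},\quad G=D^{-1}\hat HD^{-1},\quad z=D^{-1}\{\hat H\tilde\beta-\nabla\ell^{(2)}(\tilde\beta)\}.$$
If $D$ is singular, we output zero. For $0\le i\le L$, let $(\lambda_i,\mu_i)=2^i(\lambda,\mu)$ and
$$F_i(v)=\tfrac12\|v\|_G^2-z^\top v+\mu_i\|v\|_1.$$
Since $z$ is in the range of $G$, all the minima below exist.

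**Blocks.** Let $\hat\eta\ge0$ be the smallest number such that each row of $G$ has at most $d-1$ off-diagonal entries exceeding $\hat\eta$ in absolute value. Join $j\ne l$ if $|G_{jl}|>\hat\eta$. Let $N(Q)$ consist of $Q$ and its neighbors, so that $|N(j)|\le d$.

Two vertices are *linked* if their graph distance is at most 3. A *linked set* is a nonempty set that is connected under this relation. A *block* is a set $N(Q)$ with $Q$ linked and $|Q|\le s$.

**Algorithm 1: Neighborhood CGA with HDAIC**

Start with $U=U_0$. For $i=L,L-1,\dots,0$, do the following.

1. Let $\hat\theta$ minimize $F_i$ among vectors supported on $U$.
2. Find a block $V$ maximizing the gain $\Gamma(V)=F_i(\hat\theta)-\min_{\mathrm{supp}(v)\subset V}F_i(\hat\theta+v)$.
3. If $\Gamma(V)>\lambda_i^2/2$, replace $U$ by $U\cup V$ and return to 1. Otherwise end stage $i$.

Return $\hat\beta=D^{-1}\hat\theta$.

In the last stage, a move is accepted exactly when it decreases
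$$\mathrm{HDAIC}=F_0+(\text{number of blocks})\cdot\omega\frac{\log p}{n}.$$

**Remark 2.1** A linked set of size at most $s$ is traversed by a walk of $2(s-1)$ linked steps starting at any of its points. Hence a vertex belongs to at most $d^{6s}$ blocks. Our conditions imply $d^{6s}\le p$. Each accepted move enlarges $U$, so the algorithm solves $O(p^3)$ convex quadratic programs after the pilot.

## 3. Theory of NCGA under Weak Sparsity

In Sections 3 and 4, the graph, $U_0$ and $G$ are fixed, and $G$ is positive semidefinite with unit diagonal. We write $z=G\theta+\xi$ for a fixed $\theta$ and a random $\xi$. We use the following conditions.

**(A1)** $|N(j)|\le d$ for all $j$, and $|G_{jl}|\le\eta$ whenever $l\notin N(j)$.

**(A2)** $\sum_j\min\{1,|\theta_j|/\lambda\}\le k$, where $k\ge1$.

**(A3)** $\delta\|v\|_2^2\le\|v\|_G^2+\eta\|v\|_1^2$ for all $v$.

**(A4)** $|U_0|\le d$ and $\|\theta_{U_0^c}\|_1\le d\lambda$.

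### 3.1 A Deterministic Bound at the Stopping Time

We consider one stage and omit its subscript. Call a vertex *quiet* if
$$|\xi^\top v|\le\epsilon\lambda\|v\|_G+\tfrac\mu8\|v\|_1$$
for every $v$ supported on a block containing that vertex. Let $\mathcal N$ be the set of vertices that are not quiet.

**Theorem 3.1** *Assume (A1), (A2) and $\eta\le\rho^2/8$. Let $\hat\theta$ minimize $F$ among vectors supported on $U$. Put $h=\theta-\hat\theta$ and $w_j=\min\{|\theta_j|,|h_j|\}$. Suppose that every block has gain at most $\lambda^2/2$, and that*
$$\|h\|_1\le\tfrac\mu8\min\{1/\eta,\ d\}.\tag{2}$$
*Then*
$$\|h\|_G^2+\tfrac58\mu\|h\|_1\le(1+\epsilon)k\lambda^2+4\mu\|w\|_1-\xi^\top h+\lambda\|\theta_{\mathcal N\setminus U}\|_1.\tag{3}$$

**Proof** Put $u=\mu/8$ and $g=z-G\hat\theta=Gh+\xi$.

**Step 1: Single coordinates.** Optimality gives $|g_j|\le\mu$ on $U$, and $g_j\hat\theta_j=\mu|\hat\theta_j|$ for every $j$. For $j\notin U$, changing coordinate $j$ alone gains $(|g_j|-\mu)_+^2/2$. Hence $|g_j|\le\lambda+\mu$. Call $j$ *heavy* if $|g_j|>2\mu$, and define
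$$e_j=g_j\theta_j-\mu|\theta_j|=g_jh_j-\mu(|\theta_j|-|\hat\theta_j|).$$
Since $w_j=|\theta_j|$ outside $U$,
$$e_j\le\lambda|\theta_j|\,1\{j\notin U\}\ \text{ for all }j,\qquad e_j\le\mu w_j\ \text{ if $j$ is not heavy}.\tag{4}$$
The triangle inequality gives
$$|\theta_j|-|\theta_j-h_j|\le2w_j-|h_j|,\tag{5}$$
and therefore
$$h_j(Gh)_j\le e_j+2\mu w_j-\mu|h_j|-\xi_jh_j.\tag{6}$$

A block contains fewer than $3/\rho^2$ pairwise nonadjacent heavy vertices. Otherwise, take $t=\lceil3/\rho^2\rceil$ of them and move each by $\mu\,\mathrm{sign}(g_j)$. Because $\eta t\le1/2$, the gain is at least
$$t\mu^2-\tfrac12t\mu^2(1+\eta t)\ge t\mu^2/4>\lambda^2/2,$$
a contradiction.

**Step 2: The strength of a set.** Let $G^0$ be obtained from $G$ by setting $G_{jl}=0$ for $l\notin N(j)$. For $\tau\in[0,1]^V$, let $\tau h$ have entries $\tau_jh_j$ on $V$ and zero elsewhere. Define $\gamma(V)\ge0$ by
$$\tfrac12\gamma(V)^2=\max_{\tau\in[0,1]^V}\Big\{\sum_{j\in V}\tau_j(e_j-u|h_j|)-\tfrac12(\tau h)^\top G^0(\tau h)\Big\}.$$
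The function $\gamma^2$ is monotone. It is additive over disjoint sets with no edges between them. By (2),
$$|(\tau h)^\top(G-G^0)(\tau h)|\le\eta\|\tau h\|_1^2\le u\|\tau h\|_1.\tag{7}$$
So the expression in braces is at most $\sum_j\tau_je_j-\frac12\|\tau h\|_G^2$. By convexity of the $\ell_1$ norm, this is at most $F(\hat\theta)-F(\hat\theta+\tau h)$. Thus $\gamma(V)\le\lambda$ for every block $V$.

Taking every $\tau_j$ equal to $t\in[0,1]$ and using (7) again gives
$$t\Big(\sum_{j\in V}e_j-2u\|h_V\|_1\Big)\le\tfrac12\gamma(V)^2+\tfrac12t^2\|h_V\|_G^2.$$
Choose $t=\min\{1,\gamma(V)/\|h_V\|_G\}$, or let $t\downarrow0$ if $\gamma(V)=0$. We obtain
$$\sum_{j\in V}e_j-2u\|h_V\|_1\le\gamma(V)\max\{\gamma(V),\|h_V\|_G\}.\tag{8}$$

**Step 3: Growing regions.** Let $T_0$ be a maximal set of pairwise nonadjacent heavy vertices. All heavy vertices lie in $N(T_0)$. For a linked set $Q$ meeting $T_0$, put
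$$\sigma(Q)=|Q\cap T_0|+\gamma(N(Q))^2/u^2\ge1,\qquad a(Q)=u+\|h_{N(Q)}\|_1.$$
Start with $T=T_0$, and consider the components of $T$ under linking. Their neighborhoods are disjoint and have no edges between them. Whenever a component $Q$ and a vertex $j\in N(Q)$ satisfy
$$\|h_{N(j)\setminus N(Q)}\|_1>a(Q)/\sigma(Q),\tag{9}$$
add $j$ to $T$ and recompute the components. Such a $j$ is not already in $T$, so this process ends.

We claim that, throughout the process, every component satisfies $|Q|\le s/2$ and
$$|Q|\le\sigma(Q)\log_2\{2a(Q)/u\}.\tag{10}$$

First observe that a linked set satisfying (10) and $|Q|\le s$ in fact has $|Q|\le s/2$. Indeed, $N(Q)$ is then a block, so Steps 1 and 2 give $\sigma(Q)\le67/\rho^2$. By (2), the logarithm in (10) is at most $\log_2(2+2d)\le2L$. Hence $|Q|\le134L/\rho^2\le s/2$.

Initially (10) holds because $Q\subset T_0$. Also $|Q|<3/\rho^2$, since otherwise a linked subset of size $\lceil3/\rho^2\rceil$ would contradict Step 1.

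Now suppose that (9) holds for $Q_1$, and that $j$ is also linked to the components $Q_2,\dots,Q_m$. For $l\le m$, the set $R_l=\{j\}\cup Q_1\cup\dots\cup Q_l$ is linked. By Step 2 and (9),
$$\sigma(R_l)\ge\sum_{i\le l}\sigma(Q_i),\qquad a(R_l)\ge\max_{i\le l}a(Q_i),\qquad a(R_l)\ge a(Q_1)\Big(1+\frac1{\sigma(Q_1)}\Big).$$
Since $x\log_2(1+1/x)\ge1$ for $x\ge1$, each $R_l$ satisfies (10). We have $|R_1|\le s$, so the observation gives $|R_1|\le s/2$. Then $|R_2|\le s$, so $|R_2|\le s/2$, and so on up to the new component $R_m$. This proves the claim.

**Step 4: One final region.** Let $Q$ be a final component. By Step 3, $V=N(Q)$ is a block. Write
$$A=\|h_V\|_1,\quad x=\|h_V\|_G,\quad \gamma=\gamma(V),\quad \sigma=\sigma(Q),\quad E=\sum_{j\in V}e_j-2uA.$$
Inequality (9) fails for every $j\in V$, and the entries of $G$ are at most 1 in absolute value. Therefore
$$|h_V^\top Gh_{V^c}|\le A(u+A)/\sigma+\eta A\|h\|_1\le A^2/\sigma+2uA.$$
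Suppose that $V$ contains a quiet vertex. Summing (6) over $V$ and using $5u\le\mu$ gives
$$x^2\le E+2\mu\|w_V\|_1+\epsilon\lambda x+A^2/\sigma.\tag{11}$$
We deduce that
$$E\le(1+\epsilon)\lambda^2+2\mu\|w_V\|_1+uA.\tag{12}$$
Recall that $\gamma\le\lambda$ and $\gamma/\sqrt\sigma\le u$. If $\gamma=0$ or $x\le\max\{\gamma,A/\sqrt\sigma\}$, then (12) follows from (8). Otherwise (8) gives $E\le\gamma x$, and dividing (11) by $x$ gives
$$x\le\gamma+2\mu\|w_V\|_1/\gamma+\epsilon\lambda+A/\sqrt\sigma.$$
Multiplying by $\gamma$ proves (12).

Use (12) if $\|\theta_V\|_1\ge\lambda$, and (4) otherwise. In both cases,
$$\sum_{j\in V}e_j\le(1+\epsilon)\lambda^2\sum_{j\in V}\min\{1,|\theta_j|/\lambda\}+2\mu\|w_V\|_1+3u\|h_V\|_1.$$

**Step 5: Summation.** A region with no quiet vertex lies in $\mathcal N$, and by (4) it contributes at most $\lambda\|\theta_{V\setminus U}\|_1$. A vertex outside all regions is not heavy, so it contributes at most $\mu w_j$. Thus
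$$\sum_je_j\le(1+\epsilon)k\lambda^2+2\mu\|w\|_1+\tfrac38\mu\|h\|_1+\lambda\|\theta_{\mathcal N\setminus U}\|_1.$$
Summing (6) over all $j$ now gives (3). ■

**Remark 3.1** No lower eigenvalue is used in Theorem 3.1. It will be needed only to bound $\|w\|_1$, whose coefficient is the small penalty $\mu$ rather than $\lambda$.

### 3.2 Uniform Bounds for the Noise

Put $\nu=\rho/\sqrt\delta$ and $K=k(1+\nu)^2$. For a sufficiently small absolute constant $c_0$, we assume the following.

**(T)** $L^3\le c_0\epsilon^2\rho^2\log p$ and $\max\{\eta,1/d\}\le10^{-4}\rho^2/K$.

**(U)** For every fixed $v$ and every $0<t\le K$,
$$P\big(|\xi^\top v|>\lambda\sqrt t\,\|v\|_G+\tfrac\mu{16}\|v\|_1\big)\le2p^{-(1+\epsilon)t}.$$

Let $S_0=\{j:\|\theta_{N(j)\setminus U_0}\|_1>\mu/8\}$ and $\bar m=701K(L+1)$. A set $U_0\cup V_1\cup\dots\cup V_m$ with $0\le m\le\bar m$ is *admissible* if each $V_l$ is a block meeting $S_0\cup N(U_0\cup V_1\cup\dots\cup V_{l-1})$. The family of admissible sets is nonrandom.

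**Theorem 3.2** *Assume (A1), (A4), (T) and (U). With probability at least $1-6p^{-\epsilon^2/4}$, the following hold.*

*(i) $|\xi^\top v|\le\lambda\|v\|_G+\frac\mu8\|v\|_1$ for all $v$ supported on a block.*

*(ii) $\|\theta_{\mathcal N\setminus U_0}\|_1\le\epsilon\lambda$.*

*(iii) $|\xi^\top(\theta-v)|\le\epsilon\sqrt K\lambda\|\theta-v\|_G+\frac\mu8\|\theta-v\|_1$ for all $v$ supported on an admissible set.*

**Proof** Condition (T) gives
$$s\le d^2,\qquad \bar m\le d^2,\qquad sL^2\le301c_0\epsilon^2\log p,\qquad d/\epsilon\le d^{6s}\le p^{\epsilon^2/4}.$$
Blocks have at most $d^3$ vertices, and admissible sets have at most $d+d^5$. We apply Lemma 7.1 of the Appendix three times.

For (i), take $t=1$ and a union bound over at most $pd^{6s}$ blocks. The failure probability is at most $2p^{-\epsilon/4}$.

For (ii), take $t=\epsilon^2$ and a union bound over the blocks containing $j$. This gives $P(j\in\mathcal N)\le2p^{-3\epsilon^2/4}$. By (A4) and Markov's inequality, (ii) fails with probability at most $2(d/\epsilon)p^{-3\epsilon^2/4}\le2p^{-\epsilon^2/2}$.

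For (iii), note that $\sum_j\|\theta_{N(j)\setminus U_0}\|_1\le d^2\lambda$, so $|S_0|\le8d^2/\rho\le d^3$. Hence $|S_0\cup N(U)|\le d^7$ for admissible $U$. The number of admissible sets is therefore at most
$$(1+d^{7+6s})^{\bar m}\le\exp(CKsL^2)\le p^{\epsilon^2K/2}.$$
Take $t=\epsilon^2K$, $W=U$ and $v_0=\theta_{U^c}$ in Lemma 7.1. The failure probability is at most $2p^{-\epsilon^2K/2}$. ■

## 4. Analysis of NCGA+HDAIC

**Theorem 4.1** *Assume (A1)–(A4), (T) and (U). With probability at least $1-6p^{-\epsilon^2/4}$, the output of Algorithm 1 satisfies*
$$\|\hat\theta-\theta\|_G\le\Big(1+4\epsilon+\frac{5\rho}{\sqrt\delta}\Big)\sqrt k\,\lambda,\qquad\|\hat\theta-\theta\|_1\le67K\lambda/\rho.$$

**Proof** Work on the event of Theorem 3.2. Its conclusions and (A2) remain true when $(\lambda,\mu)$ is replaced by $(\lambda_i,\mu_i)$, with the same admissible sets, because $\mathcal N$ can only shrink. We again omit the stage subscript.

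**Step 1: Comparison with $\theta$.** Let $v$ be supported on an admissible set. Put $h=\theta-v$ and $w_j=\min\{|\theta_j|,|h_j|\}$. At most $k$ coordinates have $|\theta_j|>\lambda$, so (A2) gives $\|w\|_1\le k\lambda+\sqrt k\|h\|_2$. Moreover, $k\eta/\delta\le\eta K/\rho^2\le10^{-4}$. By (A3),
$$\mu\|w\|_1\le\rho k\lambda^2+\nu\sqrt k\lambda\|h\|_G+\tfrac\mu{32}\|h\|_1.\tag{13}$$
We have
$$F(v)-F(\theta)=\tfrac12\|h\|_G^2+\xi^\top h+\mu(\|v\|_1-\|\theta\|_1).$$
By (5), (13) and Theorem 3.2(iii), this is at least $\frac12\|h\|_G^2-3\sqrt K\lambda\|h\|_G-2K\lambda^2+\frac\mu2\|h\|_1$. Minimizing over $\|h\|_G$, and using (iii) once more for an upper bound, we get
$$\tfrac\mu2\|h\|_1-7K\lambda^2\le F(v)-F(\theta)\le\tfrac98\big(\|h\|_G^2+\mu\|h\|_1\big)+\tfrac12K\lambda^2.\tag{14}$$

**Step 2: The path within a stage.** We argue by induction over the stages. The hypothesis is that each earlier stage added at most $700K$ blocks, and that the current $U$ is admissible and supports a vector $v$ with
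$$\|\theta-v\|_G^2+\mu\|\theta-v\|_1\le300K\lambda^2.\tag{15}$$
At stage $L$, this holds for $v=\theta_{U_0}$ by (A4), since $2^L\ge d$ and $\|\cdot\|_G\le\|\cdot\|_1$.

Suppose that $m$ blocks have been added in the current stage and that $U$ is still admissible. Each addition lowered $F$ by more than $\lambda^2/2$. For $h=\theta-\hat\theta$, (14) and (15) give
$$m\lambda^2+\mu\|h\|_1\le700K\lambda^2.$$
Hence $m\le700K$, and (T) implies (2).

Let $V$ be a block disjoint from $S_0\cup N(U)$. For $j\in V$, we have $\hat\theta_j=0$ and
$$|(Gh)_j|\le\|\theta_{N(j)\setminus U_0}\|_1+\eta\|h\|_1\le\mu/4.$$
By Theorem 3.2(i), a move $v$ supported on $V$ gains at most $\lambda\|v\|_G-\frac12\|v\|_G^2\le\lambda^2/2$. So $V$ is not accepted. Since $700K(L+1)+1\le\bar m$, any next accepted block keeps $U$ admissible. The preceding bounds therefore hold until the stage ends.

**Step 3: The end of a stage.** Put $X=\|h\|_G/(\sqrt k\lambda)$ and $Y=\mu\|h\|_1/(k\lambda^2)$. Combining (3), (13) and Theorem 3.2(ii)–(iii) gives
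$$X^2+\tfrac38Y\le1+6\epsilon+(\epsilon+5\nu)X.$$
Thus $X\le1+4\epsilon+5\nu$, and the right side is at most $25(1+\nu)^2$. In particular,
$$\|h\|_G^2+\mu\|h\|_1\le67K\lambda^2.$$
This implies (15) after $\lambda$ and $\mu$ are halved, which completes the induction. Stage $0$ gives the theorem. ■

## 5. Applications to High-Dimensional Generalized Linear Models

**(EG1)** $\Sigma$ has unit diagonal, and its eigenvalues lie in $[\delta,\Lambda]$. The bounds $\delta>0$ and $\Lambda$ may depend on $n$.

**(EG2)** For a constant $M$, one of the following holds.

- (a) The cumulant function $b$ is finite on $\mathbb R$ and $b''>0$. Almost surely, $\|x\|_\infty\le M$ and $|x^\top\beta^*|\le M$.
- (b) $y\mid x\sim N(x^\top\beta^*,1)$, and $\mathrm E\exp(x_j^2/M^2)\le2$ for all $j$.

Case (a) includes logistic and Poisson regression.

**Theorem 5.1** *Assume (1), (EG1) and (EG2). There are $c,C>0$, depending only on $b$ and $M$, with the following property. Let $0<\rho\le\epsilon\le c$ and $\bar k=k/(\epsilon^2\rho\min\{\rho,\delta\})$. If*
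$$\log^3d\le c\,\epsilon^2\rho^2\log p,\qquad\Lambda\bar k^2\le c\,d,\qquad\bar k\lambda_*\le c,\tag{16}$$
*then, with probability at least $1-Cp^{-\epsilon^2/4}$,*
$$\ell(\hat\beta)-\ell(\beta^*)\le\Big(1+C\epsilon+\frac{C\rho}{\sqrt\delta}\Big)^2\frac{k\log p}n.$$

**Proof** The constants $C$ below do not depend on $c$, which is chosen last. In case (a), all arguments of $b$ lie in a fixed compact interval. On it, $b''$ is bounded above and away from zero, and $\log b''$ is Lipschitz. In case (b), all errors caused by variation of $b''$ are zero.

**Step 1: Conditioning.** Put $\Delta=\beta^*-\tilde\beta$. Since $k/(\epsilon^2\delta)\le\rho\bar k$, Lemma 7.2 gives
$$\|\Delta\|_1\le C\epsilon\rho\bar k\lambda\le Cc\,\epsilon\rho,\qquad\|\Delta\|_\Sigma^2\le Cc\mu.\tag{17}$$
Then $\tilde H=\nabla^2\ell(\tilde\beta)$ satisfies $\Sigma/C\preceq\tilde H\preceq C\Sigma$. Let $\hat\Sigma$ be the Gram matrix of the second subsample. Given the first subsample, Bernstein's inequality yields
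$$\|\hat H-\tilde H\|_{\max}+\|\hat\Sigma-\Sigma\|_{\max}\le C\lambda.\tag{18}$$
These events have joint probability at least $1-C/p$. On them, condition on the first subsample and on all covariates. This fixes $G$, $U_0$ and $\theta=D\beta^*$. The diagonal entries of $D$ lie in $[1/C,C]$.

**Step 2: Conditions (A1)–(A4) and (T).** By (18),
$$\|v\|_G^2\ge(\delta/C)\|v\|_2^2-C\lambda\|v\|_1^2.$$
Define $K$ with $\delta/C$ in place of $\delta$, and put $\eta=10^{-4}\rho^2/K$. Then
$$K/\rho^2\le C\epsilon^2\bar k,\qquad\eta\ge1/(C\bar k)\ge\lambda/(Cc).\tag{19}$$
For small $c$, this gives (A3), and (16) gives (T).

If $|G_{jl}|>\eta$, then $|\tilde H_{jl}|\ge\eta/C$. Since $\sum_l\tilde H_{jl}^2\le C\Lambda$, a row has at most $C\Lambda\bar k^2\le d-1$ such entries. Thus $\hat\eta\le\eta$, which gives (A1).

Next, $\hat H_{jj}\le(1+C\|\Delta\|_1+C\lambda)H^*_{jj}\le\omega H^*_{jj}$, so (1) gives (A2).

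Let $S$ index the terms in (1) that equal 1. As $|S|\le d$, the definition of $U_0$ gives $\|\tilde\beta_{U_0^c}\|_1\le\|\tilde\beta_{S^c}\|_1$. Hence
$$\|\beta^*_{U_0^c}\|_1\le2\|\Delta\|_1+\|\beta^*_{S^c}\|_1\le C\bar k\lambda,$$
and (A4) follows.

**Step 3: Condition (U).** Taylor expansion gives $\xi=D^{-1}\{-\nabla\ell^{(2)}(\beta^*)+q\}$, where
$$\|q\|_\infty\le C\|\Delta\|_{\hat\Sigma}^2\le Cc\mu$$
by (17) and (18). With $f=x^\top\beta^*$ and $C|a|<1$,
$$\log\mathrm E\big[e^{a(y-b'(f))}\mid x\big]=b(f+a)-b(f)-ab'(f)\le\frac{b''(f)a^2}{2(1-C|a|)}.$$
Therefore $Z=v^\top D^{-1}\nabla\ell^{(2)}(\beta^*)$ is conditionally sub-gamma, with variance factor
$$\frac{1+C\|\Delta\|_1}{n-\lceil\epsilon n\rceil}\|v\|_G^2\le\frac{1+2\epsilon}n\|v\|_G^2$$
and scale $C\|v\|_1/n$. In case (b), $Z$ is normal and the scale is zero. The sub-gamma tail bound (Boucheron, Lugosi, and Massart, 2013, Section 2.4) gives, for $\alpha>0$,
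$$P\Big(|Z|>\sqrt{2(1+2\epsilon)\alpha/n}\,\|v\|_G+C\alpha\|v\|_1/n\Big)\le2e^{-\alpha}.$$
Take $\alpha=(1+\epsilon)t\log p$ with $t\le K$. We have $(1+\epsilon)(1+2\epsilon)\le\omega$, and (19) gives $\alpha/n\le K\lambda^2\le Cc\mu$. This proves (U).

**Step 4: Population loss.** Apply Theorem 4.1, and put $h=\theta-\hat\theta$. By (19), $\|h\|_1\le Cc\epsilon$ and $\lambda\|h\|_1^2\le C\epsilon K\lambda^2$. Since $\nabla\ell(\beta^*)=0$, Taylor expansion and (17)–(18) give
$$\ell(\hat\beta)-\ell(\beta^*)\le\frac{1+C\epsilon}2\|D^{-1}h\|_{\tilde H}^2\le\frac{1+C\epsilon}2\big(\|h\|_G^2+C\lambda\|h\|_1^2\big).$$
The result follows from $\lambda^2/2=\omega\log p/n$. ■

**Corollary 5.1** *Assume (1), (EG1) and (EG2). Suppose that $\log^3(n\Lambda)=o(\log p)$ and $k\log p\,(\sqrt{\log p}+1/\delta)\le\sqrt n$. Fix $\epsilon\le c$, and take $d=\lceil n\Lambda\rceil$ and $\rho^2=\log^3d/(c\epsilon^2\log p)$. With probability tending to one,*
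$$\ell(\hat\beta)-\ell(\beta^*)\le(1+C\epsilon)\frac{k\log p}n+\frac C{\epsilon^3}\,\frac{k\log^3(n\Lambda)}{\delta n}.$$

**Proof** Here $\rho\to0$ and $\bar k\lambda_*=O(\log^{-3/2}d)\to0$. In particular $\bar k^2=o(n)$, so (16) holds for large $n$. Apply $(x+y)^2\le(1+\epsilon)x^2+(1+1/\epsilon)y^2$ to Theorem 5.1. ■

**Remark 5.1** This tuning uses neither $k$ nor $\delta$. Any polynomial upper bound for the largest eigenvalue gives a second term of order $k\log^3n/(\delta n)$.

### 5.1 Exact Minimaxity

Put $\iota=b''(0)$. The next theorem applies to every estimator, including those that know the distribution of $x$. Its proof is in Section 7.2.

**Theorem 5.2** *Assume (EG1) and the conditions on $b$ and $x$ in (EG2). Let $k\ge1$ be an integer. Suppose that $p\to\infty$, $k\lambda_*\to0$ and $\log(k\Lambda)=o(\log p)$. Fix $0<\tau<1/6$. Let $\Theta$ consist of the vectors with exactly $k$ nonzero entries, all equal to $(1-\tau)\lambda_*/\sqrt\iota$. Then*
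$$\inf_{\check\beta}\sup_{\beta^*\in\Theta}P\Big(\ell(\check\beta)-\ell(\beta^*)\ge(1-6\tau)\frac{k\log p}n\Big)\to1.$$

We call $R_n$ the *exact minimax loss* over a class if two statements hold for each $\tau>0$. Some estimator has loss at most $(1+\tau)R_n$ with probability tending to one uniformly over the class. Every estimator has loss at least $(1-\tau)R_n$ with probability tending to one along some sequence in the class.

**Corollary 5.2** *Assume (EG1) and the conditions on $b$ and $x$ in (EG2). Suppose that*
$$\log^3(n\Lambda)=o(\delta\log p),\qquad k\lambda_*=o(\delta^{3/2}).$$

*(i) For integer $k$, the exact minimax loss over the $k$-sparse vectors allowed by (EG2) is $k\log p/n$.*

*(ii) Consider linear regression ($\iota=1$) or logistic regression ($\iota=1/4$). Fix $R>0$ and $1<r<\infty$, and let $k=R(\sqrt\iota/\lambda_*)^{1/r}$. The exact minimax loss over $\{\sum_j|\beta_j|^{1/r}\le R\}$ is*
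$$R\,(\iota/2)^{1/(2r)}\,(\log p/n)^{1-1/(2r)}.$$

*In both cases it is attained by NCGA+HDAIC with $d=\lceil n\Lambda\rceil$, $\rho=\epsilon\sqrt\delta$ and $\epsilon\to0$ sufficiently slowly.*

**Proof** We have $\bar k\le k/(\epsilon^4\delta^{3/2})$. So (16) holds for slowly decreasing $\epsilon$, and it forces $\epsilon^2\log p\to\infty$. Theorems 5.1 and 5.2 give (i).

In (ii), $H^*_{jj}\le\iota$ and $\min\{1,t\}\le t^{1/r}$, so (1) holds on the ball. Also $\|\beta^*\|_1\le R^r$, so the logistic linear predictor is bounded. Finally, $k\to\infty$, and the ball contains the class of Theorem 5.2 with $\lfloor k\rfloor$ nonzero entries. ■

### 5.2 Comparisons with Existing Results

The factor $1/\delta$ is a real cost for ordinary CGA, whatever stopping rule is used. Recall that CGA adds the coordinate with the largest absolute partial derivative and then refits. The following result is proved in Section 7.3.

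**Proposition 5.1** *In case (b), let $x$ consist of $p/2$ independent standard normal pairs, each with correlation $1-\delta$, where $\delta\le1/2$. Let $k$ be even. Let $\beta^*$ equal $\frac{\lambda_*}{2\delta}(1,-1)$ on $k/2$ pairs and zero elsewhere. Suppose that $\log n=o(\log p)$, $k\lambda_*=o(\delta^2)$ and $K_n=o(n/\log p)$. With probability tending to one, each of the first $K_n$ CGA iterates has excess loss at least $k\log p/(4\delta n)$.*

Bellec (2018) shows that the Lasso likewise pays for a small compatibility constant. Exact minimax constants were obtained for orthogonal designs by Donoho and Johnstone (1994), and for isotropic Gaussian designs by Su and Candès (2016) and Guo et al. (2024). Those results allow larger $k$ than ours, but they do not cover collinear designs or nonlinear likelihoods.

Other efficient methods for ill-conditioned regression use different information. Kelner et al. (2023) allow a few outlying eigenvalues when $\Sigma$ is known, but their bound still multiplies $\log p$ by the condition number of the remaining spectrum. Chandrasekaran, Meka, and Stavropoulos (2025) allow much worse conditioning when the support is random. In our setting, a constant fraction of the eigenvalues may be small and the support is arbitrary. The requirement $n\gg k^2$ is in line with the evidence for a $k$-to-$k^2$ computational gap in Kelner et al. (2024) and Buhai, Ding, and Tiegel (2024).

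The closest method is Graphlet Screening (Jin, Zhang, and Zhang, 2014). The idea of searching connected sets in a thresholded Gram graph to overcome cancellation is taken from that work. Its theory concerns Hamming error for random signals, whose supports split into small components. Theorem 3.1 needs no such splitting. Greedy selection of connected blocks appears in Huang, Zhang, and Metaxas (2011), where the signal is assumed to be structured. Our cutting argument is inspired by region growing (Leighton and Rao, 1999) and moat growing (Goemans and Williamson, 1995). Decreasing the penalty geometrically is a standard homotopy device (Xiao and Zhang, 2013).

## 6. Conclusions

Under (16), a polynomial-time greedy method pays for dimension and for collinearity separately. When $\delta\log p\gg\log^3(n\Lambda)$ and $k\lambda_*\ll\delta^{3/2}$, it matches the best possible estimator to first order.

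We do not claim that the second term in Corollary 5.1 is optimal. Designs with $\Lambda$ of order $p$, such as equicorrelated designs, are not covered. The numerical constants are large, and we make no claim about performance at moderate sample sizes.

## 7. Appendix

### 7.1 Some Lemmas

**Lemma 7.1** *Assume (T) and (U). Fix a set $W$ with $|W|\le d^6$, a vector $v_0$ vanishing on $W$, and $t\in[\epsilon^2,K]$. With probability at least $1-2p^{-(1+\epsilon/2)t}$, every $v$ that equals $v_0$ outside $W$ satisfies*
$$|\xi^\top v|\le\lambda\sqrt t\,\|v\|_G+\tfrac\mu8\|v\|_1.$$

**Proof** We use Maurey's sampling argument (Pisier, 1981). Let $\mathcal A$ consist of the signed coordinate vectors in $W$, together with $v_0/\|v_0\|_1$ if $v_0\ne0$. Put $m=\lceil256t/\rho^2\rceil\le257t/\rho^2$. By (T), $|\mathcal A|^m\le d^{7m}\le p^{\epsilon t/2}$. So, with the stated probability, every average $\bar v$ of $m$ elements of $\mathcal A$ satisfies
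$$|\xi^\top\bar v|\le\lambda\sqrt t\,\|\bar v\|_G+\mu/16.$$
For $v\ne0$, the vector $v'=v/\|v\|_1$ is a convex combination of $\mathcal A$. Let $\bar v$ average $m$ independent draws from this combination. Then $\mathrm E\bar v=v'$. Each element of $\mathcal A$ has $G$-norm at most 1, so $\mathrm E\|\bar v\|_G\le\|v'\|_G+m^{-1/2}$. Taking expectations over the draws, and using $\lambda\sqrt{t/m}\le\mu/16$, proves the lemma. ■

**Lemma 7.2** *Under the conditions of Theorem 5.1, with probability at least $1-C/p$, the error $\Delta=\beta^*-\tilde\beta$ satisfies*
$$\|\Delta\|_\Sigma^2+(\lambda/\epsilon)\|\Delta\|_1\le Ck\lambda^2/(\epsilon^2\delta).$$

**Proof** Put $\lambda'=\lambda/\epsilon$. By (16), $\log p\le\epsilon n$. Bernstein's inequality therefore shows that, with the stated probability, $\|\nabla\ell^{(1)}(\beta^*)\|_\infty$ and the entrywise error of the first Gram matrix are both at most $C\lambda/\sqrt\epsilon$.

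Let $v=\Delta/\max\{1,\|\Delta\|_1\}$. Since $\|v\|_1\le1$ and $\epsilon$ is small,
$$\ell^{(1)}(\beta^*-v)-\ell^{(1)}(\beta^*)\ge\|v\|_\Sigma^2/C-\tfrac12\lambda'\|v\|_1.$$
By convexity, the penalized loss at $\beta^*-v$ is at most its value at $\beta^*$. Using (5) and (1), we get
$$\|v\|_\Sigma^2/C+\tfrac12\lambda'\|v\|_1\le2\lambda'\sum_j\min\{|\beta_j^*|,|v_j|\}\le C\lambda'\big(k\lambda+\sqrt{k/\delta}\,\|v\|_\Sigma\big).$$
This proves the claimed bound for $v$. Together with (16), it gives $\|v\|_1<1$, so $v=\Delta$. ■

### 7.2 Proof of Theorem 5.2

**Step 1: The prior.** Put $a=(1-\tau)\lambda_*/\sqrt\iota$. Since $\sum_l\Sigma_{jl}^2\le\Lambda$, each row of $\Sigma$ has at most $\Lambda k^2\log^2p$ entries exceeding $1/(k\log p)$ in absolute value. Greedy selection therefore gives a set $W$ such that $|\Sigma_{jl}|\le1/(k\log p)$ for distinct $j,l\in W$, and which is a union of $k$ disjoint groups of equal size $p^{1-o(1)}$.

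Choose one index uniformly from each group, independently. Call the resulting set $S$, and let $\beta^*=a\mathbf 1_S$. Uniformly in $j\in W$,
$$(\Sigma\beta^*)_j=a\,1\{j\in S\}+o(a).$$
Given an estimator $\check\beta$, let $J$ consist of the $k+\lceil k/\tau^2\rceil$ indices in $W$ with the largest values of $(\Sigma\check\beta)_j$.

**Step 2: Most of $S$ is missed.** Fix the choices in all groups but one. Let $P_j$ be the law of the data when $j$ is chosen in the remaining group, and let $P_0$ be the law when that group has no signal. Under $P_j$, with $f=x^\top\beta^*$, one observation contributes
$$ax_j\{y-b'(f)\}+b(f-ax_j)-b(f)+ax_jb'(f)$$
to $\log(dP_j/dP_0)$. In case (a), $|f|\le Mka\to0$. In both cases, the log-likelihood ratio has mean $((1-\tau)^2+o(1))\log p$ and variance $O(\log p)$. By Chebyshev's inequality, it exceeds $(1-\tau)\log p$ with probability $o(1)$. Hence, uniformly,
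$$P_j(j\in J)\le o(1)+p^{1-\tau}P_0(j\in J).$$
The average over the group is $o(1)$, because $|J|=p^{o(1)}$. So $\mathrm E|S\cap J|=o(k)$, and $|S\setminus J|\ge(1-\tau)k$ with probability tending to one.

**Step 3: The loss.** Uniformly as $f,u\to0$, and for all real $t$,
$$b(f+t)-b(f)-b'(f)t\ge\iota ut-(1+o(1))\iota u^2/2.$$
Indeed, the left side minus $\iota ut$ is convex in $t$ and is stationary at $t=(1+o(1))u$. In case (b), the inequality holds for all $f$ and $u$, without the $o(1)$. Taking $u=x^\top v$ and $t=x^\top(\check\beta-\beta^*)$ shows that, whenever $\|v\|_1=o(1)$,
$$\ell(\check\beta)-\ell(\beta^*)\ge\iota\,v^\top\Sigma(\check\beta-\beta^*)-(1+o(1))\iota\|v\|_\Sigma^2/2.\tag{20}$$

If $(\Sigma\check\beta)_j\le\tau a$ throughout $W\setminus J$, take $v=-a\mathbf 1_{S\setminus J}$. Then (20) is at least $(1-\tau)(1-2\tau-o(1))\iota ka^2/2$.

Otherwise, $(\Sigma\check\beta)_j>\tau a$ throughout $J$. Take $v=\tau a\mathbf 1_{J\setminus S}$. Since $|J\setminus S|\ge k/\tau^2$, (20) is at least $(1-o(1))\iota ka^2/2$.

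Finally, $\iota a^2/2=(1-\tau)^2\log p/n$. Both bounds eventually exceed $(1-6\tau)k\log p/n$, uniformly over estimators. The supremum over $\Theta$ is at least the average under the prior. ■

### 7.3 Proof of Proposition 5.1

Let $S$ be the support of $\beta^*$, let $\hat\Sigma$ be the Gram matrix, and put $\zeta=-\nabla\ell_n(\beta^*)$. With probability tending to one, the following hold.

- $\|\hat\Sigma-\Sigma\|_{\max}+\|\zeta\|_\infty\le C\lambda_*$ and $\|\zeta_S\|_\infty=o(\lambda_*)$, by Bernstein's inequality.
- $\|v\|_{\hat\Sigma}=(1+o(1))\|v\|_\Sigma$ uniformly over $K_n$-sparse $v$, by Gaussian singular value concentration and a union bound over supports.
- More than $n$ pairs outside $S$ have $|\zeta_j|\ge3\lambda_*/4$ in their first coordinate. Given the errors, these events are independent, and each has probability $p^{-9/16+o(1)}$.

Put $m_0=\lceil10k/\delta\rceil$, so that $m_0\lambda_*=o(\delta)$. Suppose that the current model $J$ misses $S$ and has $|J|\le m_0$. Then $\hat\Sigma_{JJ}$ has smallest eigenvalue at least $\delta/2$. Also $\|\beta^*\|_1=o(1)$, so the least squares fit satisfies $\|\hat\beta_J\|_1\le Cm_0\lambda_*/\delta=o(1)$. Hence, uniformly over coordinates,
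$$-\nabla\ell_n(\hat\beta_J)=\zeta+\Sigma(\beta^*-\hat\beta_J)+o(\lambda_*).$$
This has magnitude $(1/2+o(1))\lambda_*$ on $S$, and at least $(3/4-o(1))\lambda_*$ on some untouched pair. By induction, the first $m_0$ models miss $S$. Their excess loss is at least
$$\tfrac12\|\beta^*\|_\Sigma^2=\frac{k\lambda_*^2}{8\delta}=\frac{k\log p}{4\delta n}.$$

Each of these steps lowers the mean squared residual by at least $0.4\lambda_*^2$. Every later iterate up to $K_n$ therefore has
$$\|\hat\beta_J\|_{\hat\Sigma}^2\ge0.4m_0\lambda_*^2\ge16\|\beta^*\|_\Sigma^2.$$
It follows that $\|\hat\beta_J-\beta^*\|_\Sigma\ge(3-o(1))\|\beta^*\|_\Sigma$, so the same lower bound holds. ■

## References

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, **37**.

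Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Buhai, R.-D., Ding, J., and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

Chandrasekaran, G., Meka, R., and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Chen, Y.-L., Dai, C.-S., and Ing, C.-K. High-dimensional model selection via Chebyshev greedy algorithms. Manuscript.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, **99**.

Goemans, M. X. and Williamson, D. P. (1995). A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, **24**.

Guo, Y., Ghosh, S., Weng, H., and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

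Gupte, A., Vafa, N., and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. arXiv:2402.14645.

Huang, J., Zhang, T., and Metaxas, D. (2011). Learning with structured sparsity. *Journal of Machine Learning Research*, **12**.

Ing, C.-K. (2020). Model selection for high-dimensional linear regression with dependent observations. *Annals of Statistics*, **48**.

Ing, C.-K. and Lai, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statistica Sinica*, **21**.

Jin, J., Zhang, C.-H., and Zhang, Q. (2014). Optimality of Graphlet Screening in high dimensional variable selection. *Journal of Machine Learning Research*, **15**.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

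Leighton, T. and Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, **46**.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Raskutti, G., Wainwright, M. J., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, **57**.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Annals of Statistics*, **44**.

Wang, Z., Paterlini, S., Gao, F., and Yang, Y. (2014). Adaptive minimax regression estimation over sparse $\ell_q$-hulls. *Journal of Machine Learning Research*, **15**.

Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM Journal on Optimization*, **23**.

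Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, **27**.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.
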